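# The limit law of the bandwidth that minimises the uniform error of a kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat h_n$ be the random bandwidth that minimises the sup-norm error of a kernel density estimator over a compact subset of $\mathbb R^d$. The uniform in bandwidth law of Varron (2008) determines $\hat h_n$ to first order. We find its limit distribution. If the first order error is largest at a single point, the relative fluctuations of $\hat h_n$ have order $(\log n)^{-1/2}$, and their limit is the minimiser of a max-stable process plus a parabola. For a kernel $K$ of order $r$, this limit is an explicit normal law when
$$\int (x\cdot\nabla K)^2\le \frac{d(d+r)}2\int K^2,$$
and it is not normal just beyond this threshold. The Epanechnikov kernel gives equality in every dimension. If two points compete, the order is $(\log n)^{-1}$ and the limit is a weighted difference of Gumbel variables. In both cases a data-driven bandwidth can reproduce the fluctuations of $\hat h_n$.

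**AMS subject classifications:** Primary 62G07, 60G70; secondary 60F17.
**Keywords and phrases:** Local empirical process, bandwidth selection, uniform loss, max-stable process.

## 1. Introduction and statement of main results

### 1.1. Introduction

Let $(Z_i)_{i\ge1}$ be i.i.d. in $\mathbb R^d$ with density $f$. For a kernel $K$, $h>0$ and $z\in\mathbb R^d$, the kernel estimator and the local empirical process are
$$f_n(K,h,z):=\frac1{nh}\sum_{i=1}^nK\Big(\frac{Z_i-z}{h^{1/d}}\Big),\qquad G_n(K,h,z):=nh\big(f_n-\mathbb Ef_n\big)(K,h,z).$$
The exact almost sure size of $\sup_z|G_n|$ goes back to Stute (1982), who used it to compute optimal deterministic bandwidths. Functional versions are due to Deheuvels and Mason (1992) and Mason (2004). Einmahl and Mason (2005) gave bounds that are uniform in $h$, and Varron (2008) made the exact law uniform in $h$.

These exact laws use the Csörgő–Révész–Stute (CRS) conditions:
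$$h_n\downarrow0,\qquad nh_n\uparrow\infty,\qquad \frac{nh_n}{\log n}\to\infty,\qquad \frac{\log(1/h_n)}{\log\log n}\to\infty .$$
Fix a compact set $H$ with nonempty interior and an even integer $r\ge2$, and put $q:=r/d$. We assume the following.

- **(K1)** $K$ is even, Lipschitz and zero outside $[-1,1]^d$. Its integral is $1$, and its moments of orders $1,\dots,r-1$ vanish.
- **(K2)** $\int|\nabla K(x+y)-\nabla K(x)|^2dx\le C|y|^\nu$ for some $C,\nu>0$.
- **(K3)** The class of translates and dilates of $K$ has polynomial uniform covering numbers.
- **(F1)** $f$ is positive and $C^{r+2}$ on a neighbourhood of $H$.

Condition (K2) holds if $\nabla K$ is bounded and of bounded variation. Condition (K3) holds for radial kernels whose profile has bounded variation (Nolan and Pollard (1987)).

We use the following case of Theorem 1 of Varron (2008), in which the class consists of one function. That theorem is stated for supports in $[0,1]^d$, and an affine change of variable reduces our setting to it.

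**Theorem** (Varron, 2008). *Assume (K1), (K3) and (F1), and let $h_n$ and $\mathfrak h_n>2h_n$ satisfy the CRS conditions. For every compact $H'\subset H$ with nonempty interior and for either sign, almost surely,*
$$\sup_{h_n\le h\le\mathfrak h_n}\Big|\sup_{z\in H'}\frac{\pm G_n(K,h,z)}{\sqrt{2f(z)nh\log(1/h)}}-\|K\|_2\Big|\to0. \tag{1}$$

Any random bandwidth in $[h_n,\mathfrak h_n]$ may be substituted in (1). We ask how the best one behaves, namely the minimiser of
$$D_n(h):=\sup_{z\in H}|f_n(K,h,z)-f(z)|.$$
How much does it vary from sample to sample? How much does it gain over a deterministic bandwidth? Can it be recovered from the data? Since (1) is a first order statement, it answers none of these questions.

For the integrated squared error on the line, the answers are classical. The minimiser is asymptotically normal, with relative fluctuations of order $n^{-1/10}$ (Hall and Marron (1987a)). In a minimax sense, no selector approaches it at a faster rate (Hall and Marron (1987b, 1991)). We know of no corresponding limit theorem for the uniform error.

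Gumbel limits for uniform deviations at one deterministic bandwidth are due to Bickel and Rosenblatt (1973) and Giné, Koltchinskii and Sakhanenko (2004). The closest process-level result is that of Kabluchko (2009). He obtained max-stable limits for maxima of time-stationary Gaussian processes depending on a parameter, with an analogue for the empirical process. In our problem the bias and variance vary with $z$, and a minimum over $h$ has to be located and its law found.

### 1.2. Statement of the results

Put
$$\sigma(z):=\|K\|_2\sqrt{f(z)},\qquad \beta(z):=\sum_{|k|=r}\frac{\partial^kf(z)}{k!}\int x^kK(x)\,dx .$$
By Taylor's formula, uniformly on $H$ as $h\to0$,
$$\mathbb Ef_n(K,h,z)-f(z)=h^q\beta(z)+O(h^{q+1/d}). \tag{2}$$
We suppose throughout that $\beta\not\equiv0$ on $H$. The function $\tau\mapsto\max_H(\tau^{-1/2}\sigma+\tau^q|\beta|)$ is strictly convex and coercive in $\log\tau$. From now on $\tau$ denotes its minimiser. Set
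$$A:=\tau^{-1/2}\sigma,\qquad B:=\tau^q\beta,\qquad \Lambda(z,s):=A(z)e^{-s/2}+|B(z)|e^{qs}.$$
Let $\Lambda_0:=\max_H\Lambda(\cdot,0)$, and let $\mathcal Z$ be the set of points where this maximum is attained.

- **(F2)** Each point of $\mathcal Z$ is interior to $H$. At each such point, $\beta\neq0$ and the Hessian of $\Lambda(\cdot,0)$ is negative definite.

Define
$$\Sigma:=\frac{\int\nabla K\,\nabla K^\top}{\int K^2},\qquad \kappa:=\frac{\int(x\cdot\nabla K)^2}{d^2\int K^2}-\frac14,\qquad \gamma:=\frac14+\frac q2 ,$$
and, for $z_j\in\mathcal Z$,
$$A_j:=A(z_j),\quad \ell_j:=\partial_s\Lambda(z_j,0),\quad S_j:=-\frac{\nabla_z^2\Lambda(z_j,0)}{A_j},\quad \mu_j:=\frac12\log\frac{\det\Sigma}{\det S_j}.$$
With $\varphi$ the standard normal density, define $u_n>0$, $h_n^\circ$ and $\varepsilon_n$ by
$$h_n^\circ=\tau\Big(\frac{u_n^2}n\Big)^{\frac1{2q+1}}=\frac{\varphi(u_n)}{u_n},\qquad \varepsilon_n=\Big(\frac{u_n^2}n\Big)^{\frac q{2q+1}}. \tag{3}$$
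The solution is unique, and $u_n^2=\frac2{2q+1}\log n+O(\log\log n)$. The normalised loss is
$$\Xi_n(s):=u_n^2\big(D_n(h_n^\circ e^s)/\varepsilon_n-\Lambda_0\big).$$

Fix CRS sequences with $h_n/h_n^\circ\to0$ and $\mathfrak h_n/h_n^\circ\to\infty$. We call random variables $\hat h_n\in[h_n,\mathfrak h_n]$ an *oracle bandwidth* if
$$D_n(\hat h_n)\le\min_{[h_n,\mathfrak h_n]}D_n+o_{\mathbb P}(\varepsilon_n/\log n).$$
Exact minimisers are the main example.

Finally, let $(U_i,\xi_i)$ be the points of a Poisson process of intensity $e^{-w}dw\otimes\mathcal N(0,v)$, and put
$$\Xi(t):=\max_i(U_i+\xi_it)+\frac a2t^2,\qquad t\in\mathbb R. \tag{4}$$
We write $\Rightarrow$ for convergence in distribution. For processes, the topology is that of locally uniform convergence.

**Theorem 1.** *Assume (K1)–(K3), (F1) and (F2), and let $\hat h_n$ be an oracle bandwidth.*

*(i) Suppose that $\mathcal Z=\{z_1\}$. In (4), take*
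$$a=\gamma-\kappa,\qquad v=\kappa+\gamma^2\,\nabla\log f(z_1)^\top S_1^{-1}\nabla\log f(z_1),$$
*and let $\hat t$ be the minimiser of $\Xi$. Then, jointly,*
$$A_1^{-1}\Xi_n(\cdot/u_n)-\mu_1\Rightarrow\Xi,\qquad u_n\log(\hat h_n/h_n^\circ)\Rightarrow\hat t .$$

*(ii) Suppose that $\mathcal Z=\{z_1,z_2\}$ and $\ell_1>0>\ell_2$. Let $E_1,E_2$ be independent standard Gumbel variables. Then, jointly,*
$$\big(\Xi_n(t/u_n^2)\big)_t\Rightarrow\Big(\max_{j=1,2}\{A_j(E_j+\mu_j)+\ell_jt\}\Big)_t,$$
$$u_n^2\log(\hat h_n/h_n^\circ)\Rightarrow\frac{A_2(E_2+\mu_2)-A_1(E_1+\mu_1)}{\ell_1-\ell_2}.$$

*If $\hat h_n'$ is another oracle bandwidth, then $\log(\hat h_n'/\hat h_n)$ is $o_{\mathbb P}(u_n^{-1})$ in case (i) and $o_{\mathbb P}(u_n^{-2})$ in case (ii).*

In case (i) we have $v>0$ and $a+v>0$. The next theorem describes $\hat t$.

**Theorem 2.** *Let $v>0$ and $a+v>0$. Almost surely $\Xi$ has a unique minimiser $\hat t$. Its law is symmetric and nondegenerate.*

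*(i) If $a\ge0$, then*
$$\hat t\sim\mathcal N\Big(0,\frac v{(a+v)^2}\Big),\qquad \mathbb E\big(\Xi(0)-\Xi(\hat t)\big)=\frac v{2(a+v)}.$$

*(ii) If $a<0$, then $\hat t$ has strictly lighter tails than this normal law:*
$$\limsup_{x\to\infty}x^{-2}\log\mathbb P(|\hat t|>x)\le-\min(a+v,\,v/2).$$
*If $-v/2\le a<0$, then $\hat t$ is not normal with any variance.*

The condition $a\ge0$ is the inequality displayed in the abstract. It does not involve $f$.

**Outline of the proof.**

- Near $h_n^\circ$, we replace $G_n$ by a Gaussian field indexed by location and log-bandwidth.
- Each high peak of this field contributes a parabola in the log-bandwidth. The peaks near $\mathcal Z$ form a Poisson process in the limit, which gives (4).
- Remote bandwidths are excluded by (1). Intermediate ones are excluded by a doubly exponential bound on the probability of having no high peak.
- If $a\ge0$, then $\Xi$ is convex. The event $\{\hat t\le t\}$ then depends only on the slope of $\Xi$ at $t$, and this slope is Gaussian.

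**Corollary 1.1.** *In case (i) of Theorem 1,*
$$(\log n)\Big(\frac{D_n(h_n^\circ)}{D_n(\hat h_n)}-1\Big)\Rightarrow q\big(\Xi(0)-\Xi(\hat t)\big).$$
*In both cases, no deterministic sequence is an oracle bandwidth.*

*Proof.* In case (i) we have $\ell_1=0$ (see §2.2), so $A_1/\Lambda_0=2q/(2q+1)$. The first claim follows from the joint convergence and from $u_n^2\sim2\log n/(2q+1)$. The second holds because the limit laws in Theorem 1 are nondegenerate. □

**Corollary 1.2.** *Let $\tilde f_n$ be the estimator with bandwidth $(\log n/n)^{d/(2r+4+d)}$ and a kernel satisfying (K1) and (K3) with $r+2$ in place of $r$. Let $h_n^*$ minimise $\sup_H|f_n(K,h,\cdot)-\tilde f_n|$ over $[h_n,\mathfrak h_n]$. Then $h_n^*$ is an oracle bandwidth. In particular, $h_n^*/\hat h_n-1$ is $o_{\mathbb P}((\log n)^{-1/2})$ in case (i) and $o_{\mathbb P}((\log n)^{-1})$ in case (ii).*

*Proof.* By (1) and Taylor's formula,
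$$\sup_H|\tilde f_n-f|=O_{\mathbb P}\big((\log n/n)^{(r+2)/(2r+4+d)}\big)=o_{\mathbb P}(\varepsilon_n/\log n).$$
The triangle inequality gives $D_n(h_n^*)\le\min_{[h_n,\mathfrak h_n]} D_n+2\sup_H|\tilde f_n-f|$. □

*Remark 1.* Take $r=2$ and $K(x)\propto(1-|x|^\alpha)_+$ with $\alpha\ge1$. Integration in polar coordinates gives
$$\kappa=\frac14+\frac\alpha{2d},\qquad a=\frac{2-\alpha}{2d}.$$
So the Epanechnikov kernel, $\alpha=2$, lies on the threshold for every $d$.

For example, let $d=1$, $f=\varphi$ and $H=[-1,1]$. Then $\mathcal Z=\{0\}$ and $v=\kappa$. The limit is normal for $1\le\alpha\le2$, and it is not normal for $2<\alpha\le9/2$. For $\alpha=2$,
$$\sqrt{\log n}\,\bigg(\hat h_n\Big(\frac{2n}{3\sqrt{2\pi}\log n}\Big)^{1/5}-1\bigg)\Rightarrow\mathcal N(0,2),$$
and the limit in Corollary 1.1 has mean $1$.

*Remark 2.* Case (ii) arises when a low, sharp mode competes with a high, flat one. For example, take $d=1$, $r=2$ and $K\ge0$. Let $H$ consist of two short intervals around modes $z_1,z_2$ near which $f$ is quadratic, with $f(z_1)/f(z_2)=9/25$ and $f''(z_1)/f''(z_2)=3$. Then $(A,|B|)$ is proportional to $(3,3)$ at $z_1$ and to $(5,1)$ at $z_2$, so that $\ell_1>0>\ell_2$.

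*Remark 3.* We expect $\hat t$ to be non-normal for $a<-v/2$ as well, but there we prove only the tail bound. Discontinuous kernels are not covered.

## 2. Proof of Theorem 1

The letters $c,C$ denote positive constants that may change from line to line. Put $p(u):=u^{d-1}\varphi(u)$ and $b:=(h_n^\circ)^{1/d}$. Outside §2.1.2 we write $u$ for $u_n$, so that by (3)
$$(ub)^d=p(u). \tag{5}$$

### 2.1. The main tools

#### 2.1.1. A Gaussian approximation

Let $W$ be white noise on $\mathbb R^d$, and set
$$k:=K/\|K\|_2,\qquad k_{x,s}(y):=e^{-s/2}k\big(e^{-s/d}(y-x)\big),\qquad X(x,s):=W(k_{x,s}).$$
This is the scale space field of Siegmund and Worsley (1995). It has unit variance. Write $\rho(x,s):=\mathbb E\,X(x,s)X(0,0)$. We need four properties.

**(X1)** The fields $-X$ and $(x,s)\mapsto X(x_0+e^{s_0/d}x,s_0+s)$ have the law of $X$.

**(X2)** For $|s|\le1$, the restrictions of $X$ to sets of locations at mutual sup-distance at least $6$ are independent.

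**(X3)** $X$ has a $C^1$ version.

The first two are immediate. For (X3), note that $(x,s)\mapsto k_{x,s}$ is differentiable in $L^2$. Its partial derivatives are smooth multiples of translates and dilates of the functions $\partial_ik$ and $k/2+y\cdot\nabla k/d$. These are bounded and compactly supported. By (K2), where we may take $\nu\le1$, they are Hölder in $L^2$ under translations. Mollifying at scale $\delta$ shows that a dilation by $\lambda$ near $1$ moves them by at most $C(\delta^{\nu/2}+|\lambda-1|/\delta)$ in $L^2$. So they are also Hölder under dilations, and Kolmogorov's criterion applies to the derivative fields.

**(X4)** We have $\Sigma>0$, $\kappa>0$, $\nabla X(0,0)\sim\mathcal N(0,\Sigma)\otimes\mathcal N(0,\kappa)$, and
$$\rho(x,s)=1-\tfrac12x^\top\Sigma x-\tfrac12\kappa s^2+o(|x|^2+s^2).$$
On compact sets, $1-\rho(x,s)\ge c|x|^2$ and $|\nabla_x\rho(x,0)|\le C|x|$.

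Indeed, $1-\rho=\frac12\|k_{x,s}-k\|_2^2$, and integration by parts gives $\|k/2+y\cdot\nabla k/d\|_2^2=\kappa$. The cross terms vanish by parity. Nondegeneracy holds because $k$ is neither constant along a direction nor homogeneous of degree $-d/2$. The last two bounds follow because $k_{x,s}\ne k$ for $(x,s)\neq(0,0)$, and because $\rho(\cdot,0)=k*k$ has bounded second derivatives.

**Proposition 2.1.** *There is $\epsilon>0$ such that, for each $n$, $X$ can be constructed on an extension of the probability space with*
$$\sup_{z\in H,\,|s|\le1}\Big|\frac{G_n(K,h_n^\circ e^s,z)}{\sqrt{nh_n^\circ e^s}}-\sigma(z)X(z/b,s)\Big|=O_{\mathbb P}(n^{-\epsilon}).$$

*Proof.* Write $h=h_n^\circ$ and $\delta=(nh)^{-1/(4d)}$. Tile $\mathbb R^d$ by cubes $I_i$ of side $\delta b$ and centres $x_i$, and keep those within sup-distance $4b$ of $H$. Let $N$ be Poisson with mean $n$, independent of the sample. The numbers $N_i$ of points $Z_1,\dots,Z_N$ in $I_i$ are independent Poisson variables with means $\lambda_i\asymp(nh)^{3/4}$.

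By the approximation of Komlós, Major and Tusnády (1976), there are independent standard normal variables $g_i$ such that, for all $x>0$,
$$\mathbb P\big(|N_i-\lambda_i-\sqrt{\lambda_i}g_i|>C\log\lambda_i+x\big)\le Ce^{-cx}.$$
Choose $W$ with $W(1_{I_i/b})=\delta^{d/2}g_i$.

Fix $(z,s)$. Let $\psi:=K((\cdot-z)/(be^{s/d}))$, and let $\bar\psi:=\sum_i\psi(x_i)1_{I_i}$. Then $|\psi-\bar\psi|\le C\delta$, and both functions vanish outside $O(\delta^{-d})$ cubes. The difference $G_n(K,he^s,z)-\sqrt{nhe^s}\sigma(z)X(z/b,s)$ is the sum of the four terms below. The stated bounds hold outside an event of probability $O(e^{-c\log^2n})$, uniformly in $(z,s)$.

1. The centred sum of $(\psi-\bar\psi)(Z_l)$ over $l\le n$ is $O(\delta\sqrt{nh}\log n)$, by Bernstein's inequality.
2. The term $\sum_{l\le n}\bar\psi(Z_l)-\sum_{l\le N}\bar\psi(Z_l)$ is $O(h\sqrt n\log n+\log^2n)$. Here we use $|N-n|\le\sqrt n\log n$, and Bernstein's inequality for the number of the corresponding points in the support of $\bar\psi$.
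3. The term $\sum_i\psi(x_i)(N_i-\lambda_i-\sqrt{\lambda_i}g_i)$ is $O(\delta^{-d}\log^2n)$.
4. The term $\sum_i\psi(x_i)\sqrt{\lambda_i}g_i-\sqrt{nhe^s}\sigma(z)X(z/b,s)$ is $O((\delta+b)\sqrt{nh}\log n)$. It is centred Gaussian with standard deviation $O((\delta+b)\sqrt{nh})$, since $K$ and $\sqrt f$ are Lipschitz.

After division by $\sqrt{nh}$, each bound is at most a negative power of $n$. Take a union bound over a net of $H\times[-1,1]$ of mesh $n^{-3}$. Both fields in the statement have Lipschitz constants $O_{\mathbb P}(n^2)$. For the first this is deterministic. For the second, sum the expected suprema of $|X|+|\nabla X|$ over $O(1/h)$ unit cubes. The estimate therefore extends from the net to all $(z,s)$. □

#### 2.1.2. The profile of a high peak

Fix a closed cube $Q$ and $T>0$, and put
$$V_u(t):=u\Big(\max_{x\in Q}X(x,t/u)-u\Big),\qquad |t|\le T.$$
Let $\Pi$ be the image of $e^{-w}dw\otimes\mathcal N(0,\kappa)(d\eta)$ under the map sending $(w,\eta)$ to the function $t\mapsto w+\eta t-\kappa t^2/2$. For each $L$, the set $\{g:\max g>-L\}$ has finite $\Pi$-measure and a $\Pi$-null boundary. Put $c_K:=(2\pi)^{-d/2}(\det\Sigma)^{1/2}$.

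The next proof combines the conditioning argument of Pickands (1969) with the use of sojourn volumes, as in Berman (1982).

**Proposition 2.2.** *Let $F$ be bounded and continuous on $C[-T,T]$, and zero on $\{g:\max g\le-L\}$ for some $L$. Then*
$$\lim_{u\to\infty}\frac{\mathbb EF(V_u)}{p(u)}=c_K\operatorname{vol}(Q)\int F\,d\Pi.$$

*Proof.* The field $R:=X-\rho X(0,0)$ is $C^1$, independent of $X(0,0)$, and zero at the origin. Its gradient there is $(\zeta,\eta):=\nabla X(0,0)$. By Fernique's theorem, the variable
$$\mathcal L:=1+\sup_{(Q-Q)\times[-1,1]}|\nabla R|$$
has Gaussian tails.

Fix $x\in Q$. The variable $u(X(x,0)-u)$ has density $u^{-1}\varphi(u)e^{-\lambda-\lambda^2/(2u^2)}$ at $\lambda$. Given the value $\lambda$, the field $u(X(x+y/u,t/u)-u)$ has the law of
$$\chi_u(y,t):=\big(u^2(\rho-1)+\lambda\rho+uR\big)(y/u,t/u).$$
By (X3) and (X4), almost surely and locally uniformly,
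$$\chi_u(y,t)\to\lambda+\zeta\cdot y-\tfrac12y^\top\Sigma y+\eta t-\tfrac12\kappa t^2. \tag{6}$$
For large $u$, $y\in u(Q-x)$ and $|t|\le T$, we also have
$$\chi_u(y,t)\le|\lambda|-c|y|^2+\mathcal L(|y|+T),\qquad |\nabla_y\chi_u(y,0)|\le C(|y|+|\lambda|+\mathcal L). \tag{7}$$

*Truncation.* Cover $Q$ by $O(u^d)$ balls of radius $1/u$ with centres in $Q$. For large $u$, $|y|\le1$ and $\lambda<0$, we have $\chi_u\le\lambda/2+(1+T)\mathcal L$. Conditioning at each centre gives
$$\mathbb P\big(\max V_u>-L,\ V_u(0)\le-M\big)\le Cp(u)\int_M^\infty e^{\lambda}\,\mathbb P\big((1+T)\mathcal L>\lambda/2-L\big)\,d\lambda .$$
The integral tends to $0$ as $M\to\infty$. After multiplying $F$ by a continuous cutoff in $g(0)$, we may therefore assume that $F(g)=0$ whenever $g(0)\le1-M$.

*Sojourn identity.* Let $E:=\{x\in Q:u(X(x,0)-u)>-M\}$. When $F(V_u)\ne0$, we can write $1=\int_Q1_E(x)\,dx/\operatorname{vol}(E)$. Hence
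$$\frac{\mathbb EF(V_u)}{p(u)}=\int_Q\int_{-M}^\infty e^{-\lambda-\lambda^2/(2u^2)}\,\mathbb E\,\frac{F(\max_y\chi_u(y,\cdot))}{\operatorname{vol}\{y:\chi_u(y,0)>-M\}}\,d\lambda\,dx, \tag{8}$$
where $y$ ranges over $u(Q-x)$.

If the numerator is nonzero, then $\chi_u(y^*,0)>1-M$ for some $y^*$. By (7), $|y^*|\le C(\mathcal L+|\lambda|)$, and $\chi_u(\cdot,0)>-M$ at all points of the cube within distance $c/(\mathcal L+|\lambda|)$ of $y^*$. The ratio in (8) is thus bounded in absolute value by $C(\mathcal L+|\lambda|)^d$, and dominated convergence applies.

Put $J:=\zeta^\top\Sigma^{-1}\zeta/2$. For $x$ interior to $Q$, (6) and (7) give
$$\max_y\chi_u(y,t)\to\lambda+J+\eta t-\kappa t^2/2$$
uniformly in $t$. They also show that the denominator in (8) tends to the volume of an ellipsoid, namely
$$\frac{(\lambda+J+M)^{d/2}}{c_K\,\Gamma(d/2+1)}.$$
Substitute $w=\lambda+J$. The variable $J$ is Gamma$(d/2)$ and independent of $\eta$, so
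$$\mathbb E\big(e^J;\,J<w+M\big)=\frac{(w+M)^{d/2}}{\Gamma(d/2+1)}.$$
Dividing by the volume of the ellipsoid leaves $c_K$, which proves the claim. □

Apply Proposition 2.2 with $F(g)=(1+\max g)_+\wedge1$ at the level $u+\lambda/u$, using $2T$ in place of $T$. Apply it also with $F(g)=(\min g)_+\wedge1$ at the level $u-\lambda/u$. For all large $u$ we obtain
$$\mathbb P(\max V_u>\lambda)\le Cp(u)e^{-\lambda},\qquad -u^2/2\le\lambda\le u^2, \tag{9}$$
$$\mathbb P(\min V_u>-\lambda)\ge c\,p(u)e^{\lambda/2},\qquad 0\le\lambda\le u^2/2. \tag{10}$$

### 2.2. Proof of part (i) of Theorem 1

Steps 1 to 3 apply to both parts of the theorem. In part (i), the maximiser $z_1$ is unique, so $s\mapsto\max_z\Lambda(z,s)$ has derivative $\ell_1$ at $0$. By the choice of $\tau$, it follows that $\ell_1=0$.

Choose $\delta>0$ so that the closed balls $H_j$ of centre $z_j$ and radius $\delta$ are disjoint and lie in $H$. We also require that, on $H_j$, $B$ is nonzero with constant sign $\varsigma_j$, and $\Lambda(z,0)\le\Lambda_0-c|z-z_j|^2$. Put
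$$Y_n(z,s):=A(z)e^{-s/2}\frac{X(z/b,s)}u+B(z)e^{qs}.$$
By (2), (3) and Proposition 2.1, uniformly in $|s|\le1$,
$$\Xi_n(s)=u^2\Big(\sup_{z\in H}|Y_n(z,s)|-\Lambda_0\Big)+o_{\mathbb P}(1). \tag{11}$$

#### 2.2.1. Step 1: the local limit of the loss

Fix $T>0$. For $z\in H_j$ and $|t|\le T$, set
$$\Psi_n(z,t):=\frac{u^2}{A_j}\Big(\varsigma_jY_n(z,t/u)-\Lambda_0-\frac{\ell_jt}u\Big),\qquad M_{n,j}(t):=\max_{z\in H_j}\Psi_n(z,t).$$
Apply (9) with $\lambda=u$ to $O(b^{-d})$ unit cubes. By (5), outside an event of probability $O(u^de^{-u})$ we have $|X(z/b,t/u)|\le u+1$ for all $z\in H$ and $|t|\le T$. In that case $|Y_n|\le\Lambda_0-c$ outside the balls $H_j$, and $-\varsigma_jY_n\le\Lambda_0-c$ on $H_j$. We show below that the $M_{n,j}$ are tight. It then follows from (11) that, uniformly in $|t|\le T$,
$$\Xi_n(t/u)=\max_j\{A_jM_{n,j}(t)+u\ell_jt\}+o_{\mathbb P}(1). \tag{12}$$
By (X2), the $M_{n,j}$ are independent for large $n$. Put
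$$m_j:=\nabla_z\partial_s\Lambda(z_j,0)/A_j,\qquad \gamma_j:=\partial_s^2\Lambda(z_j,0)/A_j.$$

**Proposition 2.3.** *In $C[-T,T]$, $M_{n,j}-\mu_j$ converges in distribution to the process (4) with $a=\gamma_j-\kappa$ and $v=\kappa+m_j^\top S_j^{-1}m_j$.*

*Proof.* We use the coordinates $x=z/b$ and $y=u(z-z_j)$. By (5), a unit cube in $x$ has volume $p(u)$ in $y$. We have
$$\Psi_n(z,t)=\frac{A(z)e^{-t/(2u)}}{A_j}\,u\big(\varsigma_jX(x,t/u)-u\big)+\Delta_n(y,t), \tag{13}$$
where $\Delta_n(y,t):=u^2(\Lambda(z,t/u)-\Lambda_0-\ell_jt/u)/A_j$. By Taylor's formula, $\Delta_n\le C-c|y|^2$ on $H_j\times[-T,T]$, and locally uniformly
$$\Delta_n(y,t)\to\Delta(y,t):=-\tfrac12y^\top S_jy+t\,m_j\cdot y+\tfrac12\gamma_jt^2 .$$

Fix $L>0$, and consider a unit $x$-cube located at $y$. If $\Psi_n>-L$ somewhere on it, then $u(\varsigma_jX-u)>c|y|^2-C_L$ there, and we may assume $c\delta^2\le1$. By (9), this has probability at most
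$$C_L\,p(u)e^{-c|y|^2}. \tag{14}$$

Let $N$ be an integer. Tile the $x$-space by cubes of side $N+6$, and let $Q_i$ be the concentric cubes of side $N$. Keep those $Q_i$ whose centres have $y$-coordinate $y_i\in[-N,N]^d$. Summing (14), the probability that $\Psi_n$ exceeds $-L$ outside the kept cubes is at most $C_L/N$ for large $n$.

By (13), the maximum of $\Psi_n(\cdot,t)$ over a kept cube $Q_i$ equals
$$V^{(i)}(t)+\Delta(y_i,t)+o(1)\big(1+|V^{(i)}(t)|\big),$$
uniformly in $i$ and $t$. By (X1) and (X2), the $V^{(i)}$ are independent copies of $V_u$ for a cube of side $N$. For a suitable fixed $L'$, only indices with $\max V^{(i)}>-L'$ can produce values above $-L$.

There are $1/((N+6)^dp(u))$ cubes per unit of $y$-volume. By Proposition 2.2 and the Poisson limit theorem, the pairs $(y_i,V^{(i)})$ with $\max V^{(i)}>-L'$ converge to a finite Poisson process on $[-N,N]^d\times\{\max g>-L'\}$. Its intensity is
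$$\Big(\frac N{N+6}\Big)^dc_K\,dy\otimes\Pi .$$
Apply the continuous mapping theorem, and then let $N\to\infty$. This gives $M_{n,j}\vee(-L)\Rightarrow M_j\vee(-L)$, where
$$M_j(t):=\max\{w+\eta t-\kappa t^2/2+\Delta(y,t)\}.$$
The maximum is over the points $(y,w,\eta)$ of a Poisson process of intensity $c_K\,dy\otimes e^{-w}dw\otimes\mathcal N(0,\kappa)$. Only finitely many of these functions exceed a given level on $[-T,T]$. This justifies the limit in $N$ and shows that $M_j$ is continuous. Letting $L\to\infty$ gives $M_{n,j}\Rightarrow M_j$.

Finally, put $U:=w-y^\top S_jy/2-\mu_j$. The points $(U,y,\eta)$ have intensity $e^{-U}dU\otimes\mathcal N(0,S_j^{-1})\otimes\mathcal N(0,\kappa)$. Taking $\xi:=\eta+m_j\cdot y$ gives (4). □

#### 2.2.2. Step 2: remote bandwidths

In both parts of the theorem, $\max_j\Lambda(z_j,s)$ is strictly convex in $s$ and minimal at $0$. Hence its infimum $\Lambda_1$ over $|s|\ge1/2$ exceeds $\Lambda_0$.

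Fix $\epsilon>0$. Apply (1) with the sign $\varsigma_j$ to a small closed ball around $z_j$, and use (2). Almost surely, for large $n$ and all $h=h_n^\circ e^s\in[h_n,\mathfrak h_n]$,
$$\frac{D_n(h)}{\varepsilon_n}\ge(1-\epsilon)\max_j\Big\{A_je^{-s/2}\frac{\sqrt{2\log(1/h)}}u+|B(z_j)|e^{qs}\Big\}.$$
Choose $s_1$ with $|B(z_1)|e^{qs_1}\ge\Lambda_1$. For $s\ge s_1$, the bias term alone makes the maximum at least $\Lambda_1$. For $s\le s_1$, we have $2\log(1/h)\ge(1-o(1))u^2$. Taking $\epsilon$ small, we get, almost surely for large $n$,
$$\Xi_n(s)\ge cu^2\qquad\text{whenever }|s|\ge1/2\text{ and }h_n^\circ e^s\in[h_n,\mathfrak h_n]. \tag{15}$$

#### 2.2.3. Step 3: intermediate bandwidths

Put $\bar X_j(s):=\max_{|z-z_j|\le1/u}\varsigma_jX(z/b,s)$. By (5), the corresponding ball in the $x$-space contains at least $c/p(u)$ cubes of side $2$ at mutual sup-distance at least $6$.

Let $l$ be an integer with $|l|\le u/2$. Each of these cubes contains a cube of side $e^{l/(ud)}$. We use (X1) with $s_0=l/u$, then (10) for a unit cube with $T=1$, and then (X2). For fixed $\lambda>0$ and large $n$, uniformly in $l$,
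$$\mathbb P\Big(\min_{|s-l/u|\le1/u}\bar X_j(s)\le u-\frac{\lambda+|l|}u\Big)\le\exp\big(-ce^{(\lambda+|l|)/2}\big).$$
The sum of the right side over $l\in\mathbb Z$ tends to $0$ as $\lambda\to\infty$. Therefore, uniformly in $|s|\le1/2$,
$$u(\bar X_j(s)-u)\ge-u|s|-O_{\mathbb P}(1).$$
Since $\nabla_z\Lambda(z_j,s)=O(|s|)$ and $\partial_s^2\Lambda\ge c$, we also have, for $|z-z_j|\le1/u$,
$$\Lambda(z,s)\ge\Lambda_0+\ell_js+cs^2-C(|s|/u+u^{-2}).$$
Evaluate $\varsigma_jY_n=\Lambda+Ae^{-s/2}(\varsigma_jX-u)/u$ at a point where $\bar X_j(s)$ is attained. By (11), uniformly in $|s|\le1/2$,
$$\Xi_n(s)\ge u^2\max_j(\ell_js)+cu^2s^2-Cu|s|-O_{\mathbb P}(1). \tag{16}$$

#### 2.2.4. Step 4: convergence of the minimiser

Let $\mathcal Z=\{z_1\}$. The relation $\ell_1=0$ reads $q|B(z_1)|=A_1/2$, which gives $\gamma_1=\gamma$. Since $\nabla A+\nabla|B|=0$ at $z_1$,
$$m_1=-(\tfrac12+q)\nabla\log A(z_1)=-\gamma\nabla\log f(z_1).$$
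The convergence of the process now follows from (12) and Proposition 2.3.

Put $\hat s_n:=\log(\hat h_n/h_n^\circ)$. For every fixed $t$, the definition of an oracle bandwidth gives
$$\Xi_n(\hat s_n)\le\Xi_n(t/u)+o_{\mathbb P}(1). \tag{17}$$
At $t=0$ the right side is $O_{\mathbb P}(1)$. By (15), $|\hat s_n|\le1/2$ with probability tending to one. Then (16) gives $u\hat s_n=O_{\mathbb P}(1)$.

Let $\hat s_n'$ correspond to a second oracle bandwidth. The triple $(\Xi_n(\cdot/u),u\hat s_n,u\hat s'_n)$ is tight. By (17), in any subsequential limit the last two coordinates both minimise the first. The minimiser is unique by Theorem 2, whose proof does not use Theorem 1. This gives the joint convergence, and also $u(\hat s_n-\hat s_n')\to0$ in probability. □

### 2.3. Proof of part (ii) of Theorem 1

By tightness, $M_{n,j}(t/u)=M_{n,j}(0)+o_{\mathbb P}(1)$ locally uniformly in $t$. So (12) gives
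$$\Xi_n(t/u^2)=\max_{j=1,2}\{A_jM_{n,j}(0)+\ell_jt\}+o_{\mathbb P}(1).$$
By Proposition 2.3 and independence, $(M_{n,j}(0))_j\Rightarrow(E_j+\mu_j)_j$. This proves the convergence of the process.

Now $\max_j(\ell_js)\ge c|s|$, so (15) and (16) give $u^2\hat s_n=O_{\mathbb P}(1)$. The limit process is the maximum of two lines with slopes of opposite signs. Its unique minimiser is their crossing point, and we conclude as in Step 4. □

## 3. Proof of Theorem 2

### 3.1. Existence and uniqueness of the minimiser

Put $N_i:=\xi_i/\sqrt v$, $\omega:=(a+v)/v$ and $M(t):=\max_i(U_i+N_it)$. Then $\Xi(t/\sqrt v)$ equals
$$F_\omega(t):=\Theta(t)+\frac\omega2t^2,\qquad\text{where}\quad\Theta(t):=M(t)-\frac{t^2}2=\max_i\Big\{P_i-\frac{(t-N_i)^2}2\Big\}$$
and $P_i:=U_i+N_i^2/2$. The points $(N_i,P_i)$ have intensity $(2\pi)^{-1/2}dx\otimes e^{-w}dw$, so $\Theta$ is continuous and stationary. It is the max-stable process of Smith (1990); see also Kabluchko, Schlather and de Haan (2009).

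Using only the points with $N_i\in[0,1]$, we get $\mathbb P(\min_{[0,1]}\Theta\le-y)\le\exp(-ce^y)$. Summing over unit intervals gives, for each $\epsilon>0$ and all large $x$,
$$\mathbb P\big(\Theta(t)\le-\epsilon t^2\text{ for some }|t|\ge x\big)\le e^{-x^2}. \tag{18}$$
So $F_\omega$ grows at least quadratically and attains its minimum.

The function $y\mapsto\min_t\{F_\omega(t)-\omega yt\}$ is concave, and $-\omega t$ is a supergradient for each minimiser $t$. Hence $\Theta(t)+\omega(t-y)^2/2$ has a unique minimiser for all but countably many $y$. By stationarity, the probability of uniqueness does not depend on $y$. By Fubini's theorem it equals $1$.

Write $t_\omega=\sqrt v\,\hat t$ for the minimiser of $F_\omega$. Its law is symmetric. Nondegeneracy will follow from §3.2 and (19).

### 3.2. Proof of part (i) of Theorem 2

Here $\omega\ge1$, so $F_\omega(t)=M(t)+(\omega-1)t^2/2$ is convex. Fix $t$. The points $(U_i+N_it,N_i)$ have the product intensity $e^{-w}dw\otimes e^{tx}\varphi(x)dx$. Hence the highest line at $t$ is almost surely unique, and its slope $M'(t)$ has law $\mathcal N(t,1)$. By convexity and uniqueness,
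$$\mathbb P(t_\omega\le t)=\mathbb P\big(M'(t)+(\omega-1)t\ge0\big)=\int_{-\infty}^{\omega t}\varphi .$$
So $t_\omega\sim\mathcal N(0,\omega^{-2})$, which gives the law of $\hat t$.

The function $\omega\mapsto\min F_\omega$ is concave, with derivative $t_\omega^2/2$ almost everywhere. It tends to $\Theta(0)$ as $\omega\to\infty$. Therefore
$$\mathbb E\big(F_\omega(0)-\min F_\omega\big)=\frac12\int_\omega^\infty\mathbb E\,t_{x}^2\,dx=\frac1{2\omega}.\qquad\square$$

### 3.3. Proof of part (ii) of Theorem 2

Here $0<\omega<1$. Put $\theta:=\min(\omega,1/2)$.

#### 3.3.1. Step 1: the tail bound

The process $F_\omega$ is the maximum of the concave parabolas $g_i(t):=U_i+N_it-(1-\omega)t^2/2$. Fix $y>0$, and put
$$U_i^*:=\max_{|t|\le y}(U_i+N_it-t^2/2).$$
The $U_i^*$ form a Poisson process of intensity $(1+2y/\sqrt{2\pi})e^{-w}dw$.

Suppose that $\min F_\omega>\omega y^2/2$. Choose $i$ with $g_i(0)>\omega y^2/2$, and let $t^*$ be a root of $g_i=\omega y^2/2$ of smallest modulus. The formula for the product of the roots gives
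$$U_i^*\ge U_i\ge\omega y^2/2+(1-\omega)t^{*2}/2 .$$
If $|t^*|\ge y$, then $U_i\ge y^2/2$.

Suppose instead that $|t^*|<y$. Since $F_\omega(t^*)>\omega y^2/2$, some $j\ne i$ has $g_j(t^*)>\omega y^2/2$. Then $U_j^*>\omega(y^2-t^{*2})/2>0$, and
$$U_i^*+U_j^*\ge\omega y^2+(\tfrac12-\omega)t^{*2}\ge\theta y^2 .$$
Bounding each alternative by the expected number of points, or of pairs of points, gives
$$\mathbb P\big(\min F_\omega>\omega y^2/2\big)\le e^{-y^2/2}+(1+y)^2(1+\theta y^2)e^{-\theta y^2}.$$

Let $0<\epsilon<\omega/2$. Outside the event in (18), $|t_\omega|>x$ implies $\min F_\omega>(\omega/2-\epsilon)x^2$. Take $y^2=(1-2\epsilon/\omega)x^2$ and let $\epsilon\downarrow0$. This yields
$$\limsup_{x\to\infty}x^{-2}\log\mathbb P(|t_\omega|>x)\le-\theta,$$
which is the stated bound. Since $\theta>\omega^2/2$, these tails are strictly lighter than those of $\mathcal N(0,\omega^{-2})$.

#### 3.3.2. Step 2: non-normality

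Adding the inequalities $F_\omega(t_\omega)\le F_\omega(t_1)$ and $F_1(t_1)\le F_1(t_\omega)$, and using uniqueness, we get
$$|t_\omega|\ge|t_1|,\quad\text{with equality only if }t_\omega=t_1. \tag{19}$$
We claim that $\mathbb P(t_\omega\ne t_1)>0$. Let $\epsilon:=(1-\omega)/5$. The following event has positive probability:

- two of the lines $U_i+N_it$ have intercepts in $(0,\epsilon)$, with slopes in $(\epsilon,2\epsilon)$ and $(-2\epsilon,-\epsilon)$ respectively;
- all the other lines are negative on $[-2,2]$.

On this event $M(0)<M(\pm1)$, so $|t_1|<1$ by convexity of $M=F_1$. Also $0<M<5\epsilon$ on $[-2,2]$. Hence
$$F_\omega(2)<5\epsilon-2(1-\omega)=-(1-\omega)<F_\omega(t_1),$$
which proves the claim.

By (19) and part (i), $\mathbb E\,t_\omega^2>\mathbb E\,t_1^2=1$. If $a\ge-v/2$, then $\theta=1/2$. A centred normal variable obeying the tail bound of Step 1 then has variance at most $1$. So $t_\omega$ is not normal. □
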